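# Nonblocking Supervisor Synthesis in Discrete-Event Systems with Unknown Delays: Decidability and Its Limits for Lossless FIFO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked discrete-event systems (DESs), supervisors are usually synthesized for given bounds on the communication delays. In this paper, we determine what can be synthesized when no bound is given. We consider one finite plant and one supervisor, connected by lossless first-in-first-out (FIFO) channels whose delays are counted in event occurrences. The controlled system must be safe and nonblocking. When all events are observable, we show that it is decidable whether a single supervisor works for all delays, and we construct one, possibly with unbounded memory, whenever it exists. Under the same assumption, we compute the delay margin of the plant, i.e., the supremum of the delays that supervisors can tolerate. We then establish two limits. First, the existence of a *finite-state* supervisor for all delays is undecidable, even when all events are observable. Second, with a single unobservable event, both the existence of a supervisor for all delays and the finiteness of the margin are undecidable. As an application, we decide under full observation which finite tables of control decisions can be extended to a supervisor for all delays.

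## I. Introduction

A DES changes its state when events occur, and a supervisor restricts its behavior by disabling some of them. The basic synthesis problem asks for a supervisor that is *safe*, so that no illegal state is reached, and *nonblocking*, so that a marked state always remains reachable. For a finite plant with instantaneous communication, this problem is decidable under full and partial observation, and finite-state supervisors suffice [1], [2].

Over a network, observations and control actions arrive late. This has been studied since [3], and most synthesis methods take a bound on the delays as input [4]–[8]. Hou et al. [9] gave an exact model of the closed loop, in which control actions take effect in the order of issue and each overwrites its predecessor. They used it to estimate states and to synthesize safe supervisors. Their state space grows exponentially with the delay bounds, and their guarantees hold within those bounds. A designer who does not know the bounds faces three other questions.

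- **(Q1)** Is there one supervisor that works for all delays?
- **(Q2)** How much delay can the plant tolerate under the best supervisor?
- **(Q3)** Is there a finite-state supervisor that works for all delays?

For safety alone these questions are trivial, since disabling every controllable event is then the best choice [9, Proposition 2].

In this paper, we answer all three for safety together with nonblockingness. We use the model of [9] and assume that (1) both channels are FIFO, (2) delays are counted in event occurrences, and (3) no message is lost. The results are as follows.

| | All events observable | One unobservable event |
|---|---|---|
| (Q1) | decidable (Theorem 1) | undecidable (Theorem 4) |
| (Q2) | computable (Theorem 2) | not computable (Theorem 4) |
| (Q3) | undecidable (Theorem 3) | undecidable (Theorem 3) |

Thus, for a fully observed plant, one can decide whether a solution exists but not whether a finite-state solution exists.

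A supervisor that does not know the delays must allow for every control action that the observed events have not proved obsolete. These actions form a word, which we call the *backlog*. Backlogs are well-quasi-ordered, but this alone does not decide nonblockingness. The additional fact under full observation is that a route to a marked state can always be driven by enabling exactly its next event. Along such a route, a backlog of single events only rotates and shrinks, which permits a pumping argument. With one unobservable event, the supervisor can be forced to enable events that are not on the route, and the backlog can then serve as the tape of a Turing machine.

Section II defines the problems, and Section III describes the controlled system. Section IV gives the synthesis algorithm, and Section V proves the undecidability results. Section VI compares the results with earlier work. Section VII gives an application, and Section VIII concludes. Proofs not given in the main text are in the Appendix.

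## II. Preliminaries

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with marked states $Q_m$ and safe states $Q_H$. An event $\sigma$ is *active* at $q$ if $\delta(q,\sigma)$ is defined, and $\mathcal L(G)$ is the generated language. The controllable, uncontrollable and observable events form the sets $\Sigma_c$, $\Sigma_{uc}$ and $\Sigma_o$. The map $P$ erases unobservable events, and $s^i$ is the prefix of $s$ of length $i$.

A *control action* is an element $\pi$ of $\Pi=2^{\Sigma_c}$. It *allows* the events in $\pi\cup\Sigma_{uc}$. A *supervisor* is a map $S:\Sigma_o^*\to\Pi$. It is *finite-state* if it is computed by a finite automaton whose states are labeled by actions.

Given bounds $N_o$ and $N_c$, the closed loop is the communication automaton $G_S$ of [9] without losses. Initially, both channels are empty and $S(\varepsilon)$ is in use. There are three kinds of transitions.

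1. An active event that is allowed by the action in use occurs. If it is observable, it joins the observation channel. This transition is possible only if, afterwards, no message has waited for more than $N_o$ event occurrences in the observation channel or for more than $N_c$ in the control channel.
2. The first observation in the channel reaches the supervisor, whose new action joins the control channel.
3. The first action in the control channel replaces the action in use.

$G_S$ is *safe* if the plant never leaves $Q_H$. It is *nonblocking* if, from each of its reachable states, it can reach a state in which the plant is in $Q_m$.

**Definition 1.** A supervisor *tolerates* $N$ if $G_S$ is safe and nonblocking whenever $N_o+N_c\le N$. It is *delay-independent* if it tolerates every $N$. The *delay margin* $N^*(G)$ is the supremum of the values tolerated by supervisors of $G$, or $-1$ if there are none.

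**Example 1.** Let $\Sigma_c=\{\alpha,\beta\}$, $\Sigma_{uc}=\{\eta\}$ and $\Sigma_o=\Sigma$. The transitions are
$$0\xrightarrow{\alpha}1,\quad 1\xrightarrow{\eta}1,\quad 1\xrightarrow{\alpha}2,\quad 2\xrightarrow{\eta}1,\quad 1\xrightarrow{\beta}3,\quad 2\xrightarrow{\beta}4,$$
where $0$ is initial, only $3$ is marked, and only $4$ is unsafe. To tolerate $N$, a supervisor can issue $\{\alpha\}$, issue $\emptyset$ until $N+1$ events have occurred, and then enable $\beta$ at state $1$. Hence $N^*(G)=\infty$. However, no supervisor is delay-independent. The initial action must contain $\alpha$, and it may still be in use when $\beta$ is first enabled. The plant can then be in state $2$ when that new action arrives.

We use two classical results. *Higman's lemma* [10] states that, in every infinite sequence of words over a finite alphabet, some word is a scattered subword of a later one. *Rabin's theorem* [11], [12] concerns monadic second-order (MSO) sentences about labelings of the tree $\Sigma_o^*$ by a finite set. It states that satisfiability is decidable and that, for a satisfiable sentence, a finite-state labeling satisfying it can be computed.

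## III. Dynamics of the Controlled System

Fix $S$. For $s=\sigma_1\cdots\sigma_n\in\mathcal L(G)$, write $\pi_i=S(P(s^i))$.

**Definition 2.** An *$N$-schedule* of $s$ is a sequence $0=j_0\le j_1\le\cdots\le j_n$ such that, for $1\le i\le n$,
$$i-1-N\le j_i\le i-1\quad\text{and}\quad \pi_{j_i}\text{ allows }\sigma_i .$$
Let $\mathcal L_N$ be the set of strings that have an $N$-schedule, and let $\mathcal L_\infty=\bigcup_N\mathcal L_N$. An *$N$-completion* of $s$ is a string $v$ such that $\delta(q_0,sv)\in Q_m$ and $sv$ has an $N$-schedule with $j_i\ge n$ for all $i>n$. The completion is *prompt* if one can take $j_i=i-1$ for all $i>n$.

**Proposition 1.** Let $N=N_o+N_c$. The plant strings generated by $G_S$ are those of $\mathcal L_N$. Moreover, $G_S$ is nonblocking iff every $s\in\mathcal L_N$ has an $N$-completion.

We next introduce words of actions. We identify each word in $\Pi^*$ with its *reduced form*, obtained by deleting empty actions and merging equal neighbors. Lengths refer to reduced forms. We write a singleton action as its event. Let $\hat\sigma=\{\sigma\}$ for $\sigma\in\Sigma_c$ and $\hat\sigma=\emptyset$ otherwise, and extend this notation to strings.

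Write $u\preceq w$ if there is a nondecreasing map from the places of $u$ to those of $w$ that sends each action to a superset. This is a quasi-order compatible with concatenation. By Higman's lemma, every infinite sequence of words has a term that is $\preceq$ a later one.

For $\sigma\in\Sigma_c$, let $w/\sigma$ be the suffix of $w$ that starts at the first action containing $\sigma$, if there is one. For $\sigma\in\Sigma_{uc}$, let $w/\sigma=w$. Then $w/\sigma$ is defined iff $\hat\sigma\preceq w$, and
$$u\preceq ww'\iff u=u'u''\text{ with }u'\preceq w,\ u''\preceq w', \tag{1}$$
$$u\preceq w/\sigma\iff \hat\sigma u\preceq w. \tag{2}$$

**Definition 3.** The *backlog* is defined by $\mathrm{BL}(\varepsilon)=\varepsilon$ and $\mathrm{BL}(s\sigma)=\big(\mathrm{BL}(s)\,S(P(s))\big)/\sigma$.

**Proposition 2.** A string $s\in\mathcal L(G)$ of length $n$ is in $\mathcal L_\infty$ iff $\mathrm{BL}(s)$ is defined. In that case $\mathrm{BL}(s)=\pi_j\cdots\pi_{n-1}$, where $j$ is the least value of $j_n$ over all schedules of $s$.

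For a given bound, synthesis needs no assumption on observation.

**Proposition 3.** Given $G$ and $N$, it is decidable whether some supervisor tolerates $N$. If one does, a finite-state one can be computed.

## IV. Supervisor Synthesis under Full Observation

In this section, $\Sigma_o=\Sigma$.

### A. Viable regions

A *position* is a pair $(q,w)\in Q\times\Pi^*$. Positions with the same plant state are ordered by $\preceq$. Let
$$\mathrm{Post}(q,w)=\{(\delta(q,\sigma),\,w/\sigma):\sigma\in\Sigma\text{ and both components are defined}\}.$$
A *region* is a downward-closed subset of $Q_H\times\Pi^*$. By Higman's lemma, it consists of the positions that lie above none of finitely many *excluded* positions. A word, position or region is *thin* if it involves only singleton actions.

**Definition 4.** Let $X$ be a region and $(q,w)\in X$.

1. There is a *move* $(q,w)\xrightarrow{\sigma}(\delta(q,\sigma),(w\hat\sigma)/\sigma)$ if $\sigma$ is active at $q$ and $\mathrm{Post}(q,w\hat\sigma)\subseteq X$.
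2. The position $(q,w)$ is *final* if $q\in Q_m$ and $\mathrm{Post}(q,w)\subseteq X$.
3. A nonempty cycle of moves with label $\rho$ is *idle* if $|\hat\rho|\le1$. If such a cycle starts at $(q,w)$, there is a *time-out* from $(q,w)$ to $(q,\hat\rho)$.

$X$ is *viable* if each of its positions can reach a final position by moves. It is *weakly viable* if it is thin and each of its positions can reach a final position by moves and time-outs.

A move enables one event and checks that everything that might happen instead stays in $X$. A time-out is available to a supervisor that knows the bound: it repeats the idle cycle until all older actions have expired.

A viable region gives a *planning supervisor*. It stores a position $(q,w)$ and a *plan*, which is a path from that position to a final one. It issues $\pi=\hat\sigma$ if $\sigma$ labels the next move of the plan, and $\pi=\emptyset$ if no move is left. On observing $\sigma'$, it passes to $(\delta(q,\sigma'),(w\pi)/\sigma')$. If $\sigma'$ was not the planned event, it chooses a new plan. If the update is undefined, it issues $\emptyset$ forever.

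**Proposition 4.**

1. Let $X$ be viable. Suppose that $S$ acts as a planning supervisor after $s\in\mathcal L_\infty$, starting from $(\delta(q_0,s),\mathrm{BL}(s))\in X$. Then every extension of $s$ in $\mathcal L_\infty$ ends in $Q_H$ and has a prompt completion.
2. If a weakly viable region contains $(q_0,\varepsilon)$, then $N^*(G)=\infty$.

The converses hold as well, although a general supervisor may enable many events at once and may rely on delays to reach a marked state.

**Proposition 5.**

1. If $S$ is delay-independent, then some viable region contains $(\delta(q_0,s),\mathrm{BL}(s))$ for all $s\in\mathcal L_\infty$.
2. If $N^*(G)=\infty$, then some weakly viable region contains $(q_0,\varepsilon)$.

### B. Computing the largest regions

We work in one of two modes. The *strong* mode uses arbitrary regions and moves. The *weak* mode uses thin regions, moves and time-outs. A position of $X$ is *failing* if it cannot reach a final position in the chosen mode. A region may be infinite, but the next proposition reduces its viability to finitely many tests.

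**Proposition 6.** Let $X$ be given by excluded positions whose words have length at most $k$. Put
$$T=2^{|\Pi|^{k+1}},\qquad b(k)=2^{|Q|}\,|\Pi|\,T^2+1 .$$
In either mode, it is decidable whether a given position is failing. If $X$ has a failing position, then it has one whose word has length at most $b(k)$.

**Algorithm 1.**

1. Let $X$ be $Q_H\times\Pi^*$ in the strong mode, or its thin part in the weak mode.
2. Compute $k$ for $X$, and search for a failing position with a word of length at most $b(k)$.
3. If there is none, return $X$. Otherwise, add that position to the excluded ones and go to Step 2.

**Proposition 7.** Algorithm 1 terminates. It returns the largest viable region $W$ in the strong mode and the largest weakly viable region $W'$ in the weak mode.

*Proof.* No position added in Step 3 lies above one added earlier, so Higman's lemma gives termination. The output is (weakly) viable by Proposition 6. Let $Y\subseteq X$ be (weakly) viable. The moves, time-outs and final positions of $Y$ are also those of $X$. Hence a failing position of $X$ is not in $Y$, and neither is any position above it. So Step 3 preserves $Y\subseteq X$. ∎

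**Theorem 1.** For plants with $\Sigma_o=\Sigma$, it is decidable whether a delay-independent supervisor exists. If one exists, a program that implements one can be computed.

*Proof.* By Propositions 1, 4, 5 and 7, one exists iff $(q_0,\varepsilon)\in W$. In that case, the planning supervisor of $W$ is a solution. Its plans can be found by breadth-first search. ∎

**Theorem 2.** For plants with $\Sigma_o=\Sigma$, the margin $N^*(G)\in\{-1,0,1,\dots,\infty\}$ is computable. For every finite $N$ with $0\le N\le N^*(G)$, a finite-state supervisor that tolerates $N$ can be computed.

*Proof.* By Propositions 4, 5 and 7, $N^*(G)=\infty$ iff $(q_0,\varepsilon)\in W'$. Otherwise, apply Proposition 3 to $N=0,1,\dots$ until the answer is negative. Proposition 3 also gives the supervisors. ∎

**Example 2.** In Example 1, the position $(2,\alpha\beta)$ is in neither $W$ nor $W'$, since $\beta$ leads from it to state $4$. Hence $\beta$ is not a move at $(1,\alpha)$, and $(1,\alpha)\notin W$. In the weak mode, the idle cycle $\eta$ gives a time-out from $(1,\alpha)$ to $(1,\varepsilon)$, where $\beta$ is a move.

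**Remark 1.** The supervisor of Theorem 1 enables at most one controllable event at a time and may use unbounded memory. We claim no bound on the running time of Algorithm 1.

## V. Limits of Supervisor Synthesis

### A. Trials

Let $M$ be a deterministic Turing machine started on the first cell of a blank, one-way infinite tape. Call $M$ *unbounded* if it visits every cell, and *bounded* otherwise. This property is undecidable. Indeed, a simulator that visits one new cell after each simulated step is bounded iff the simulated machine halts.

Let $\Gamma$ contain the symbols used to write configurations of $M$, including the blank $\square$, and a separator $\#$. A configuration of *width* $n$ describes the first $n$ cells, one of which carries the head and the control state.

A *round* is a pair $(Y\#,Z\#)$, viewed as a word over $\Gamma\times\Gamma$, where $Y$ and $Z$ are nonempty, equally long and free of $\#$. It *reads* $Y$ and *writes* $Z$.

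**Definition 5.** A *trial* is a sequence of rounds $(Y_0\#,Z_0\#)\cdots(Y_l\#,Z_l\#)$, $l\ge0$, such that:

- $Z_0$ is the initial configuration of its width;
- for $i\ge1$, $Y_i$ is a configuration and $Z_i$ is its successor;
- the head in $Z_l$ is on the last cell.

The trial is *faithful* if $Y_i=Z_{i-1}$ for all $i\ge1$.

Trials form a regular language. A faithful trial of width $n$ exists iff $M$ visits cell $n$, and its word $Y_0$ can then be chosen freely. Restarting a computation for each change of width is an idea that we take from Mayr's work on lossy machines [13].

### B. Finite-state supervisors

We construct a fully observed plant $G_1$ with one marked state and one unsafe state, neither of which has outgoing transitions. The controllable events are $r$ and the elements of
$$\Delta_i=\{x_i:x\in\Gamma\cup\{a,b,c\}\},\qquad i\in\mathbb Z_4 .$$
To form $\langle Y\rangle_i$, insert $abc$ after each symbol of $Y$, append $\#$, and give every letter the subscript $i$. The plant has three parts.

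*Gate.* The initial state is $g_0$, and
$$g_0\xrightarrow{\#_1}g_1\xrightarrow{\#_1}g_2\xrightarrow{\#_1}g_3\xrightarrow{\#_1}h\xrightarrow{r}g_0 .$$
The event $\#_0$ leads from $g_1$ to the marked state and from $g_3$ to the initial state of the simulator.

*Simulator.* Take any sequence of trials and number its rounds $i=1,2,\dots$ modulo $4$. If round $i$ reads $Y$ and writes $Z$, pair $\langle Y\rangle_i$ with $\langle Z\rangle_{i+1}$ letter by letter. This gives a sequence of *steps* $(\alpha,\beta)$. In the first round of each trial, replace each of the first four letters of $\langle Y\rangle_i$ by $\#_{i-1}$.

The prefixes of all these step sequences form a regular language. Take a deterministic automaton that generates it. Let its states record $i$, whether round $i$ is at its beginning, and whether some $\alpha\in\Delta_i$ has occurred in this round. Replace each transition from $d$ to $d'$ with label $(\alpha,\beta)$ by
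$$d\xrightarrow{(\alpha,\beta)}p,\qquad p\xrightarrow{\alpha}d',\qquad p\xrightarrow{\beta}h,$$
where $p$ is a new state and the event $(\alpha,\beta)$ is uncontrollable. At each state $d$ of round $i$, the events of $\Delta_{i-1}\cup\Delta_{i-2}$ lead to the unsafe state. The only exception is $\#_{i-1}$, which is inactive at $d$ as long as no event of $\Delta_i$ has occurred in the round.

*Trap.* From each state $d$ at the beginning of round $i$, an uncontrollable event leads to $f_i'$. From both $f_i$ and $f_i'$, the event $a_i$ leads to $f_i$, and $b_i,c_i$ lead to $f_i'$. The event $r$ leads from $f_i$ to $g_0$ and from $f_i'$ to the unsafe state.

The simulator forces the supervisor to write configurations into its backlog. To leave the trap safely, the supervisor must empty that backlog, which takes time that grows with its length.

**Proposition 8.** $G_1$ always has a delay-independent supervisor. It has a finite-state one iff $M$ is bounded.

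**Theorem 3.** It is undecidable whether a plant has a finite-state delay-independent supervisor. This holds even if all events are observable and a delay-independent supervisor is known to exist.

*Proof.* $G_1$ is computable from $M$, so Proposition 8 applies. ∎

Adding an event that is never active extends Theorem 3 to plants with one unobservable event.

### C. Partial observation

We construct a plant $G_2$. Let $F=\Gamma\cup\{\kappa\}$ and $\Sigma_c=F\cup\{\lambda,\mu,e\}$. The uncontrollable events are $\eta$, $\tau$ and the following *steps*. Only $\tau$ is unobservable.

| Step | $A$ | $B$ | Probe |
|---|---|---|---|
| $(y,x)\in\Gamma\times\Gamma$ | $\Gamma\setminus\{x\}$ | $F$ | $y$ |
| pad | $\emptyset$ | $F$ | none |
| cut | $\emptyset$ | $\{\kappa\}$ | $\kappa$ |

The step $(y,x)$ *writes* $x$. A step sequence is *legal* if each cut directly follows a factor that consists of $(\#,\#)$ and a trial.

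*Skeleton.* Take a deterministic finite automaton that generates the legal sequences. Replace each transition from $d$ to $d'$, labeled by a step $\theta$ with probe $y$, by
$$d\xrightarrow{\theta}p_1\xrightarrow{\eta}p_2\xrightarrow{\eta}p_3\xrightarrow{y}p_4\xrightarrow{\lambda}d' .$$
For a pad, the last two events are $\eta$. The *demands* of $p_1,\dots,p_4$ are $A,\{\lambda\},B,\{\lambda\}$.

*Copies.* The plant contains a *main* copy of the skeleton and one *shadow* copy for each $\gamma\in F\cup\{\lambda\}$. It starts with a chain of $\tau$-transitions that has one state for each copy. From each chain state, $\eta$ leads to the initial state of its copy. There are also a marked sink and an unsafe sink.

In the main copy no state is marked, and $e$ leads from every $d$ to the marked sink. In the shadow copies, all skeleton states are marked. Shadow $\gamma$ has the following additions.

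1. If the demand of $p_i$ contains $\gamma$, then $\tau$ leads from $p_i$ to an unmarked *test state*, where only $\gamma$ is active.
2. If $\gamma\in\{\#,\kappa\}$ and the step writes $\#$, then $\tau$ leads from $p_1$ to an unmarked test state, where only $\gamma$ and $\mu$ are active.
3. From every $d$, two *guard paths* with labels $\mu\lambda\mu$ and $\kappa\lambda\kappa\lambda\kappa e$ lead to the unsafe sink. Their interior states are marked.

Every transition from a test state leads to the marked sink.

The supervisor cannot tell the copies apart. It must eventually enable $e$, which the second guard forbids while the backlog is long. The proof shows that it can keep shortening the backlog only if there are faithful trials of all widths.

**Proposition 9.** If $M$ is unbounded, then $G_2$ has a delay-independent supervisor. If $M$ is bounded, then $N^*(G_2)$ is finite.

**Theorem 4.** Consider plants with exactly one unobservable event, which is uncontrollable. It is undecidable whether such a plant has a delay-independent supervisor, and whether its margin is finite. Moreover, no computable function of the plant bounds all finite margins.

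*Proof.* The first two claims follow from Proposition 9. If a computable bound existed, applying Proposition 3 to a larger value would decide finiteness. ∎

## VI. Comparison with the Existing Work

*Networked DESs.* The methods of [4]–[9] work for given bounds, and Proposition 3 is in the same spirit as the reduction to non-networked synthesis in [7]. Such methods can refute an infinite margin but cannot confirm one. By Example 1, even solvability for every bound does not answer (Q1). The algorithm of [14] computes the largest delay for a given distributed controller, whereas Theorem 2 optimizes over all supervisors. Tripakis [15] proved undecidability under unbounded delays for two communicating controllers. Theorems 3 and 4 need only one.

The order of execution in [9] is essential here. In the model of [5], [6], any action issued within the delay bound may be in force. As the bound grows, only the union of the past actions matters, and this is a finite object. The ordered backlog cannot be summarized in that way.

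*Games with delays.* Fränzle et al. [16] study games with a known, constant delay. Winning for every delay is PSPACE-complete for safety conditions and EXPTIME-complete for parity conditions, and an exponentially large delay is decisive. With the variable delays considered here, Theorem 4 rules out any computable bound of this kind under partial observation.

*Lossy channels.* An action can be overwritten before any event uses it, so the backlog behaves like a lossy channel. The backward removal in Algorithm 1 follows the standard approach to such systems [17], [18]. Dimitrova and Finkbeiner [19] solve safety and reachability games on lossy channels under incomplete information and obtain finite-state strategies. Nonblockingness is neither kind of objective, since every history must have *some* successful continuation. Theorems 3 and 4 show that their conclusions do not carry over to it. The new ingredients for the positive results are Propositions 5 and 6. The latter uses a variant of Simon's subword congruence [20].

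## VII. Application

The all inclusive controllers of [2], [9] record which decisions can be part of a solution. Under full observation, $W$ plays this role for all delays at once, including decisions that enable several events.

Let $S_0$ assign an action to every string of length less than $\ell$. It determines the strings of $\mathcal L_\infty$ of length at most $\ell$ and their backlogs.

**Theorem 5.** Let $\Sigma_o=\Sigma$. Then $S_0$ extends to a delay-independent supervisor iff every $s\in\mathcal L_\infty$ with $|s|\le\ell$ satisfies the following decidable conditions.

1. $(\delta(q_0,s),\mathrm{BL}(s))\in W$.
2. If $|s|<\ell$, then $\delta(q_0,s)$ is marked or $S_0(s)$ allows an event that is active there.

*Proof.* The first condition is necessary by Propositions 5 and 7, and the second because $s$ needs a completion. Conversely, after each $s\in\mathcal L_\infty$ of length $\ell$, run the planning supervisor of $W$. The first condition and Proposition 4 give safety, and they give prompt completions for strings of length at least $\ell$. By the second condition, a shorter string can be extended without delay until it is marked or has length $\ell$. ∎

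## VIII. Conclusion

We studied safe and nonblocking supervision over lossless FIFO channels without a given delay bound. Under full observation, the existence of a delay-independent supervisor is decidable and the delay margin is computable, but the existence of a finite-state delay-independent supervisor is undecidable. With one unobservable event, none of the three problems has an algorithm. The negative results also apply to the general model of [9], which includes the lossless case. The complexity of the positive results and their extension to lossy channels remain open.

## Appendix

### A. Proof of Proposition 1

Consider a run of $G_S$. Let $k_i$ be the index of the observable event whose action is in use when $\sigma_i$ occurs, with $k_i=0$ for the initial action. The action triggered by $\sigma_k$ is executed before $\sigma_{k+N+1}$. Hence no event with index in $(k_i,\,i-1-N]$ is observable, and $j_i=\max\{k_i,i-1-N\}$ is an $N$-schedule.

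Conversely, take an $N$-schedule and an observable $\sigma_k$. Execute its action just before the first $\sigma_i$ with $j_i\ge k$. Deliver the observation just before that event or just before $\sigma_{k+N_o+1}$, whichever comes first. A message stays in its channel if the relevant events do not exist. Since $j_{k+N+1}\ge k$, this respects both bounds, and it preserves the order of the messages.

From any state of $G_S$ with plant string $s$, both channels can be emptied without a plant event. The resulting state depends only on $s$. Thus $G_S$ is nonblocking iff a marked state is reachable from each of these states. The two translations above, applied from such a state with $j_i=\max\{k_i,i-1-N,|s|\}$, identify the runs that do so with $N$-completions. ∎

### B. Proof of Proposition 2

Choose each $j_i$ as the least index in $[j_{i-1},i-1]$ whose action allows $\sigma_i$. If all these indices exist, they form an $n$-schedule. If $s$ has any schedule, then by induction they exist and are pointwise no larger than that schedule. The recursion in Definition 3 computes $\pi_{j_i}\cdots\pi_{i-1}$ for these indices. ∎

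### C. Proof of Proposition 3

View $S$ as a labeling of the tree $\Sigma_o^*$ by $\Pi$, and fix $N'\le N$. A finite nondeterministic automaton can read the labels along a branch and guess a plant string together with an $N'$-schedule. It only needs the plant state, the last $N'+1$ actions and a pointer into them. Hence, for each $q$, the following properties of a node $t$ are MSO-definable:

- some $s\in\mathcal L_{N'}$ with $P(s)=t$ ends in $q$;
- a marked state can be reached from $q$ by an $N'$-schedule that starts with the action $S(t)$ and empty channels.

By Proposition 1, "$S$ tolerates $N$" is an MSO sentence. Rabin's theorem applies. ∎

### D. Proof of Proposition 4

1) By Definition 3, the stored word is the backlog. By Proposition 2, the update is defined along every extension in $\mathcal L_\infty$. By Definition 4, the new position is in $X$, so its plant state is safe. The rest of the current plan is a prompt completion.

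2) Fix $N$. Use the planning supervisor from $(q_0,\varepsilon)$ with one change. A time-out with cycle $\rho$ is carried out by following $\rho^N$ and then replacing the stored word by $\hat\rho$. The new position lies below the old one, so it is in the region.

We claim that, after any string of length $n$ with an $N$-schedule, the stored word $w$ is defined and
$$\pi_j\cdots\pi_{n-1}\preceq w,\qquad j=\max\{j_n,n-N\}.$$
This holds for $n=0$. The next event $\sigma$ uses an index $j'\in[j,n]$, so
$$\hat\sigma\,\pi_{j'}\cdots\pi_n\preceq\pi_j\cdots\pi_n\preceq w\pi_n .$$
By (2), the update is defined and preserves the claim. When the word is replaced by $\hat\rho$, each of the last $N$ actions is $\emptyset$ or $\hat\rho$, so the claim still holds.

Hence every string in $\mathcal L_N$ ends in $Q_H$ and has a prompt completion. The supervisor therefore tolerates $N$. ∎

### E. Proof of Proposition 5

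Say that a string $s$ of length $n$ *carries* $(\delta(q_0,s),w)$ *with lag* $N$ if it has an $N$-schedule such that $w\preceq\pi_j\cdots\pi_{n-1}$ for $j=\max\{j_n,n-N\}$.

**Claim 1.** Let $s$ carry $(q,w)$ with lag $N$, and let $v=v_1\cdots v_l$ be an $N$-completion of $s$. Put $p_i=\delta(q,v^i)$ and $w_0=w$. Let $w_i$ be $(w_{i-1}\hat v_i)/v_i$ or a suffix of it. Suppose that no action remains in these words for more than $K$ steps, where two merged actions count as the later one. Then every position in $\mathrm{Post}(p_{i-1},w_{i-1}\hat v_i)$, $1\le i\le l$, and in $\mathrm{Post}(p_l,w_l)$ is carried with lag $N+K+1$.

*Proof.* Give each action a *source*, which is an index $j$ such that the action is contained in $\pi_j$. The actions of $w$ get their sources from the embedding by which $s$ carries $w$. The action $\hat v_i$ gets the index $j_{n+i}$ of the completion. Sources are nondecreasing in the order in which the actions appear.

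An action appended after $t_0$ events has source at least $t_0-N$. This includes the actions of $w$, with $t_0=n$. Hence, after $t$ events, all sources present lie in $[t-N-K,\,t]$.

We now reschedule $v$, keeping the schedule by which $s$ carries $w$. Consider an event that occurs after $t\ge n$ events. If it is controllable, use the source of the first action that contains it. Otherwise, use the larger of the previous index and $t-N-K$. By induction on $t$, the index used is no larger than any source that remains or is added later. So we obtain an $(N+K)$-schedule.

The same rule applies to any active event $\sigma$ for which the quotient of the current word is defined. After $\sigma$, the remaining sources are at least the index just used and at least $(t+1)-(N+K+1)$. Thus the resulting position is carried with lag $N+K+1$. ∎

**Claim 2.** Call a nonempty thin word *closed* if its first and last letters agree. Put $\|w\|=|w|$ for closed $w$, and $\|w\|=|w|+1$ for every other thin $w$. Then $\|(w\hat\sigma)/\sigma\|\le\|w\|$, and the new word is closed if $\sigma\in\Sigma_c$. If $\|w\|\ge2$ and $\sigma\in\Sigma_c$, equality requires that $\sigma$ be the first letter of $w$, or that $w$ be closed and $\sigma$ be its second letter.

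*Proof.* An uncontrollable event changes nothing. A controllable one gives a word that begins and ends with $\sigma$. If $|w|\le1$, this word has length $1$. Let $|w|\ge2$. If $\sigma$ is the first letter, the length becomes $\|w\|$. Otherwise, at most one letter is added and at least one is deleted. At least two are deleted unless $\sigma$ is the second letter. ∎

*Part 1.* Let $X$ be the set of positions carried under $S$ with some lag. It is a region, and it contains the required positions by Proposition 2. Take a position of $X$ and a completion of a string that carries it. Apply Claim 1 with $w_i=(w_{i-1}\hat v_i)/v_i$ and $K=l$. Every step is a move in $X$, and the last position is final. So $X$ is viable.

*Part 2.* Let $X_r$ be the set of thin positions that are carried with some lag $N$ under some supervisor that tolerates $N+r$. These are regions, they contain $(q_0,\varepsilon)$, and they decrease with $r$. By Higman's lemma, they equal a fixed region $X$ for all $r\ge r_0$.

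Let $(q,w)\in X$ and $K=2|Q|(|w|+3)$. Choose $S$, $N$ and $s$ that witness $(q,w)\in X_{r_0+K+1}$, and let $v$ be an $N$-completion of $s$. Follow $v$ as in Claim 1 with the following rule. As soon as the steps made since the last time-out end with a cycle of positions whose label $\rho$ has $|\hat\rho|\le1$, make a time-out by replacing the word with $\hat\rho$. This keeps at most the last letter.

We check that no letter remains for more than $K$ steps. Call a step *advancing* if its event is controllable and is not the first letter of the current word.

- Without advancing steps or time-outs, the word takes at most two values, and all controllable events are equal. A position then repeats within $2|Q|$ steps. So every block of $2|Q|$ steps contains an advancing step or a step followed by a time-out.
- By Claim 2, a letter has at most $|w|+1$ letters in front of it. So it survives at most $|w|+1$ advancing steps.
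- A letter that survives a time-out was appended during its cycle, hence after the preceding time-out. So each letter survives at most one time-out.

Together these give the bound $K$. By Claim 1, all the sets $\mathrm{Post}$ along the path lie in $X_{r_0}=X$. Hence the steps are moves in $X$, the replacements are time-outs in $X$, and the last position is final. So $X$ is weakly viable. ∎

### F. Proof of Proposition 6

*Decidability.* In the weak mode, Claim 2 shows that only finitely many positions are reachable from a given one. In the strong mode, a smaller position can copy every move of a larger one, with a smaller result, and it inherits finality. Hence, on a shortest path to a final position, no position lies above an earlier one. The tree of paths with this property is finite by Higman's and König's lemmas, and it can be searched.

*Types.* The *type* of $w$ is the set of words $u\preceq w$ with $|u|\le k+1$. There are at most $T$ types. By (1), the type of a concatenation is determined by the types of its factors. By (2), membership of $(q,w)$ in $X$, its finality and the labels of its moves depend only on $q$ and the type of $w$. By cutting between prefixes of equal type, every word can be shortened to length at most $T$ without changing its type.

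Every successor of a failing position is failing. Conversely, a subset of $X$ that has no final position and is closed under successors consists of failing positions.

*Case 1: some failing position is thin.* Choose a thin failing position $(q,w)$ with $\|w\|=n+1$ minimal, and suppose that $n>2^{|Q|}|\Pi|T^2$. By Claim 2 and minimality, all moves from failing thin positions of this size preserve the size. In the weak mode, none of these positions has a time-out.

Suppose first that none of them has a closed word. Then all moves from $(q,w)$ and its descendants are uncontrollable and leave $w$ unchanged. Shorten $w$ to length at most $T$ without changing its type. The moves and idle cycles stay the same, so the new position is failing. This contradicts minimality.

We may therefore assume that $w=z_0\cdots z_{n-1}z_0$. With indices modulo $n$, define
$$R_i=z_i\cdots z_{n-1}\,z_0\cdots z_i,\qquad Q_i=\{p:(p,R_i)\text{ is failing}\}.$$
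By Claim 2, a move from $(p,R_i)$ with $p\in Q_i$ is of one of two kinds. Either its label is in $\Sigma_{uc}\cup\{z_i\}$ and it stays in $Q_i\times\{R_i\}$, or its label is $z_{i+1}$ and it enters $Q_{i+1}\times\{R_{i+1}\}$.

By counting, there are $0\le i<j<n$ such that $Q_i=Q_j$ and $z_i=z_j$, the words $z_0\cdots z_i$ and $z_0\cdots z_j$ have the same type, and so do $z_i\cdots z_{n-1}$ and $z_j\cdots z_{n-1}$. Delete $z_{i+1}\cdots z_j$. Cyclically adjacent letters remain distinct, because $z_i=z_j\ne z_{j+1}$. For each remaining index $m$, let $R_m'$ be the corresponding rotation of the shorter word. It has the same type as $R_m$.

Consider the positions $(p,R_m')$ with $p\in Q_m$. They lie in $X$, and none is final. They are closed under moves, since they have the same move labels as $(p,R_m)$. For $m=i$ we use $Q_i=Q_j$ and the equal types of $R_i$ and $R_j$: a move that changes the word has label $z_{j+1}$ and leads into $Q_{j+1}$.

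An idle cycle at $(p,R_m')$ can use no controllable event other than $z_m$. It would therefore also be an idle cycle at $(p,R_m)$, so in the weak mode there is none. Hence $(q,R_0')$ is failing, which contradicts minimality. Thus $|w|\le n+1\le b(k)$.

*Case 2: no failing position is thin.* This occurs only in the strong mode. Choose a failing $(q,w)$ with the fewest nonsingleton actions and, subject to that, with the first of them as early as possible. A move that deletes nothing preserves both quantities. A move that deletes an action would improve them.

Write $w=\pi w'$ with $\pi\in\Pi$. It follows that every move from $(q,w)$ or a descendant has a label allowed by $\pi$ and only appends to the word. Replace $w'$ by a word of the same type and of length at most $T$. By induction, the same sequences of moves are available, and they lead to words of the same types. The new position is failing, and its word has length at most $T+1\le b(k)$. ∎

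### G. Proof of Proposition 8

*A delay-independent supervisor.* Let $S$ store the plant state and the backlog $w$. It issues $\#_1$ at $g_0,g_2,g_3$, it issues $\#_0$ at $g_1$, and it issues $r$ at $h$. At the middle state $p$ of a step $(\alpha,\beta)$, it issues $\beta$. In the trap with index $i$, it issues:

- $r$, if $w$ is $a_i$ or $a_ir$;
- $a_i$, if $w$ is any other single letter;
- otherwise, the first of $a_i,b_i,c_i$ that differs from the first two letters of $w$.

Elsewhere it issues $\emptyset$.

The backlog at $g_0$ is $\varepsilon$ or $r$. At $g_1,g_2,g_3$ it is $\#_1$, $\#_1\#_0$ and $\#_1\#_0\#_1$. So the simulator is entered with $\#_0\#_1=\#_0\langle\varepsilon\rangle_1$.

By induction, round $i$ begins with backlog $\#_{i-1}\langle Z'\rangle_i$, where $Z'$ is the word written in the previous round, or $\varepsilon$ on entry. Indeed, during the round the backlog is a suffix of this word followed by the letters $\beta$ issued so far. The last event of the round is $\#_i$, which occurs only at the end of the old part. The letter $\#_{i-1}$ disappears at the first event of $\Delta_i$. Hence no unsafe transition of the simulator is possible.

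In the trap, $r$ is issued or pending only when the backlog is $a_i$ or $a_ir$. The last event was then $a_i$, so the plant is in $f_i$. Thus $S$ is safe.

Without delay, the issued events lead from the gate to the marked state, and from the simulator through $h$ to the gate. In the trap, if $|w|\ge2$ and $w\ne a_ir$, the issued event deletes at least two letters and adds at most one. So the backlog shrinks to one letter and then becomes $a_i$, after which $r$ leads to $g_0$. Every string in $\mathcal L_\infty$ thus has a prompt completion, and $S$ is delay-independent.

*If $M$ is bounded, then $S$ is finite-state.* Let $m$ be the last cell that $M$ visits. Neighboring letters of $\langle Y\rangle_i$ are distinct. Hence the word $Y$ read in a completed round is a scattered subword of $Z'$, except that its first symbol is ignored in the first round of a trial.

The width therefore grows by at most one at the start of a trial and never grows within it. If a trial keeps its initial width, it is faithful. By induction, every trial starts with width at most $m+1$ and ends with width at most $m$. So the backlog is bounded in the simulator and at $h$.

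In the trap, consider the word $w\pi$, where $\pi$ is the action just issued. If the next event is not the first letter of $w$, the next such word is no longer. If it is the first letter and $|w|\ge2$, the same action is issued again and the word is unchanged. If $|w|=1$, the next such word has length at most $3$. So $S$ needs only finitely many positions.

*If $M$ is unbounded, no finite-state supervisor works.* Let $S$ be any delay-independent supervisor. By nonblockingness, some $s\in\mathcal L_0$ ends in $g_1$ with $\#_0\in S(s)$. Its last event is $\#_1$, so $\mathrm{BL}(s)S(s)\succeq\#_1\#_0$. Again by nonblockingness, the action issued after $s\#_1$ contains $\#_1$. By (2), the string $s\#_1\#_1\#_0$ is in $\mathcal L_\infty$ and has backlog $\succeq\#_0\#_1$.

Continue with faithful trials of widths $1,2,\dots$. Let the first round of each trial read $\square Z'$, where $Z'$ is the word written last. We claim that each round $i$ begins with backlog $\succeq\#_{i-1}\langle Z'\rangle_i$.

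Assume this for round $i$, which writes $Z$. By (2), all its events $\alpha$ can occur. The backlog is then $\succeq\#_i\pi^{(1)}\cdots\pi^{(l)}$, where the $\pi^{(t)}$ are the actions issued at the middle states of its steps. By nonblockingness, each $\pi^{(t)}$ contains the letter $\alpha$ or the letter $\beta$ of its step.

For $t<l$, we have $\alpha\in(\Delta_i\cup\Delta_{i-1})\setminus\{\#_i\}$. Such an event is unsafe at the beginning of round $i+1$, so $\pi^{(t)}$ contains $\beta$. If $\pi^{(l)}$ contained $\alpha=\#_i$, the backlog would be $\succeq\#_iz\#_i$, where $z$ is the first letter of $\langle Z\rangle_{i+1}$. The controllable events of the next round begin with $z$ or $\#_i^4z$, after which $\#_i$ is unsafe. So $\pi^{(l)}$ also contains $\beta$, which proves the claim.

Suppose that $S$ has $m$ states. Enter a trap with backlog $\succeq(a_ib_ic_i)^m$. By nonblockingness, $S$ enables $r$ after some further string $v\in\{a_i,b_i,c_i\}^*$. A shortest such string has fewer than $m$ events. Then $vb_i\preceq(a_ib_ic_i)^m$, so $vb_ir$ can occur. This string reaches the unsafe state, a contradiction. ∎

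### H. Proof of Proposition 9

Say that a supervisor *complies* if, along every skeleton path, its actions contain the demands and its action at $p_1$ of a step that writes $\#$ contains $\mu$ or all of $F$. Skeleton paths can then be executed without delay in every copy.

A supervisor that tolerates $0$ complies. This follows by induction along the path. The path so far can be executed without delay in each shadow, and each test state reached by $\tau$ needs a completion.

For a complying supervisor, the two *slots* of a step are $A$ and $B$. The exception is a step that writes $\#$ and whose action at $p_1$ lacks $\mu$; there $A$ is replaced by $F$. Each slot is contained in the action issued for it, and the next action contains $\lambda$. A slot is *full* if it equals $F$.

We maintain a *queue* of slots. Each step appends its two slots. Its probe, if it has one, then removes all slots up to and including the first that contains the probe. This describes a schedule: the action of that slot allows the probe, and the next action allows $\lambda$.

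Let $\varphi$ be the number of full slots in the queue. A probe removes at most one full slot, and every step other than a cut appends at least one. Hence $\varphi$ decreases only at cuts, and by at most one.

*Case 1: $M$ is bounded.* Choose $n\ge3$ such that $M$ does not visit cell $n-1$. Suppose that $S$ tolerates $10n+30$. Then $S$ complies. In the main copy, start with $n$ pads. By nonblockingness, this extends to a legal sequence after which $S$ enables $e$.

Replay this sequence in a shadow, using the schedule of the queue. After each step, also discard slots from the front until $\varphi\le n+1$. Cuts are never consecutive, so the queue spans at most $2n+4$ steps of five events each. Consequently, the replay has a $(10n+30)$-schedule, as does any guard path appended to it that uses the queued actions.

We claim that $\varphi\ge n$ at all times after the initial pads. Otherwise, consider the first cut that makes $\varphi<n$. It follows a factor $(y_1,x_1)\cdots(y_m,x_m)$ that consists of $(\#,\#)$ and a trial. On this factor, $\varphi$ is nondecreasing, starts at $n$ or more, and ends at $n$. So $\varphi=n$ throughout. Each of its steps appends exactly one full slot, each probe removes one, and nothing is discarded. In particular, $\mu$ is issued at every step of the factor that writes $\#$.

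After step $t$ of the factor, the queue holds both slots of each of its steps with index greater than $t-n$. For $t>n$, the probe $y_t$ passes the slot $\Gamma\setminus\{x_{t-n}\}$ and stops at the next one. Therefore
$$y_t=x_{t-n}\qquad(n<t\le m). \tag{3}$$

Let $t<t'$ be consecutive steps of the factor that write $\#$. If $t'-t<n$, the guard path $\mu\lambda\mu$ could be executed after step $t'$. So $t'-t\ge n$. By (3), $y_{t+n}=\#$. Within the factor, this implies $x_{t+n}=\#$, so $t'=t+n$. Thus every round of the trial has width $n-1$, and (3) says that the trial is faithful. This contradicts the choice of $n$ and proves the claim.

When $S$ enables $e$, the queue therefore has at least three full slots. The guard path $\kappa\lambda\kappa\lambda\kappa e$ can be executed, which contradicts safety. Hence $N^*(G_2)<10n+30$.

*Case 2: $M$ is unbounded.* Since $\tau$ is uncontrollable and only repeats the current action, the backlog followed by the current action is determined by the observation. Define $S$ as follows.

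- At $p_1,\dots,p_4$, issue exactly the demand, except at $p_1$ of a step that writes $\#$.
- At that state, issue $A\cup\{\mu\}$ if, with this choice, no earlier action containing $\mu$ will remain in the backlog at the end of the step. Otherwise, issue $F$.
- At a state $d$, issue $\{e\}$ if $\kappa\lambda\kappa\lambda\kappa\not\preceq w$, where $w$ is the backlog. Otherwise, issue $\emptyset$.
- Before the observation enters the skeleton and after it leaves the skeleton, issue $\emptyset$.

This supervisor complies, and the queue, without discarding, lists the slots that remain in its backlog.

The first event of a guard path leaves the skeleton, so only actions already issued can be used on that path. At a state $d$, at most one action of the backlog contains $\mu$, and that action lacks $\lambda$. Also, the part of the backlog in front of an action $\{e\}$ only shrinks. Hence neither guard path can be completed, and $S$ is safe.

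Test states have prompt completions because $S$ complies. The other safe shadow states are marked, and every chain state can reach a shadow. It remains to treat the main copy.

Finish the current step without delay and make two pads, so that $\varphi=n\ge2$. Call a probe *exact* if it stops at the first full slot. In front of that slot there are only slots $\emptyset$ and $\{\kappa\}$, and at most one slot $\Gamma\setminus\{x\}$. So an exact probe in $\Gamma$ always exists. Perform the following steps, all with exact probes.

1. Write $\square^n$. This removes all earlier actions containing $\mu$.
2. Write $\#\square^{n-1}$, with probes $\square^n$.
3. Perform $(\#,\#)$ and a faithful trial of width $n-1$ with $Y_0=\square^{n-1}$.

In items 2 and 3, each probe equals the symbol written $n$ steps earlier, so it is exact. Each $\#$ after the first is written in the step that removes the preceding action containing $\mu$. Hence $S$ always issues $\mu$ at these steps, and $\varphi$ stays equal to $n$.

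A cut is now legal. Only full slots in the queue contain $\kappa$, so the cut reduces $\varphi$ to $n-1$. Repeat items 1–3 and the cut until $\varphi=1$. The backlog then has only two actions containing $\kappa$, and neither contains $\lambda$. So $S$ issues $\{e\}$, and the marked sink is reached. This completion is prompt, and $S$ is delay-independent. ∎
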